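# Logarithmic limit on the stationary robustness of set-point feedback with one memory variable

Claude

*Autonomous unpublished manuscript*

**The second law of information thermodynamics bounds the robustness of signal transduction by the transfer entropy into a memory, such as a methylation level. The bound places no condition on the memory. Here we ask how much transfer entropy a single memory variable can put to use. We consider stationary states of arbitrarily many activities that relax linearly, with a common time constant, to a set point. An autonomous Langevin memory with constant noise controls the set point, and both sensing and control may be nonlinear. Let $R$ be the single-step transfer entropy per relaxation time. We prove that, with one real memory variable, the supremum of the dimensionless robustness is $(\frac12+o(1))\ln R$ as $R\to\infty$. With two variables it is exactly $R$, the value allowed by the second law. The constant $\frac12$ comes from an inequality that also gives the exact trade-off between robustness, transfer entropy and stored mutual information, for every number of activities.**

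Ito and Sagawa [1] described sensory adaptation in *E. coli* as a Maxwell's demon whose memory is the methylation level. They bounded the robustness of the kinase activity by the transfer entropy [2] into this memory, and compared the bound with Shannon's coding theorem. Shannon's receiver, however, keeps the whole received signal. The demon of Ref. [1] keeps one real number. We ask whether one number is enough to approach the bound when many activities are available to regulate, as in a receptor cluster.

Several refinements of the bound are known. The transfer entropy can be replaced by the smaller information flow [3, 4], and the two coincide for a Kalman–Bucy memory [5]. A finite relaxation time leads to the saturating bound of sequential rate-distortion theory [6], a version of which was recently derived for information engines [7]. Other trade-offs involve the fluctuations of power [8]. None of these bounds involves the number of memory variables. Limits on equal-time mutual information have been studied separately, as rationally inattentive control [9].

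In this article we show that, for stationary set-point feedback, the number of memory variables changes the required transfer entropy exponentially. A large robustness $J$ costs transfer entropy $e^{(2+o(1))J}$ with one variable, and arbitrarily little more than $J$ with two.

## Results

**Model.** We consider $n$ activities $a\in\mathbb R^n$ and a memory $m\in\mathbb R^k$:

$$\dot a_t=-\frac1{\tau^a}[a_t-\bar a(m_t)]+\xi^a_t,\qquad \dot m_t=g(a_t,m_t)+\xi^m_t. \tag{1}$$

The components of $\xi^a$ and $\xi^m$ are independent white Gaussian noises with constant strengths $2T^a>0$ and $2T^m>0$. The set point $\bar a$ and the drift $g$ are time-independent Borel functions of at most linear growth. A *loop* is such a system in a stationary state with finite second moments. The chemotaxis model of Ref. [1] at fixed ligand level has $n=k=1$ and $g=-a/\tau^m$.

**Robustness and transfer entropy.** We sum the robustness $J^a$ of Ref. [1] over the activities and make it dimensionless:

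$$J:=\frac{\tau^aJ^a}{T^a}=n-\frac{\langle|a-\bar a|^2\rangle}{\tau^aT^a}. \tag{2}$$

For thermal noise, $J$ is the heat absorbed per relaxation time in units of the temperature.

The transfer entropy of Ref. [1] is the single-step quantity $dI^{\rm tr}=I(a_t:m_{t+dt}\,|\,m_t)$. We take its continuous-time expression as the definition:

$$R:=\tau^a\frac{dI^{\rm tr}}{dt}=\frac{\tau^a}{4T^m}\langle|g-\bar g|^2\rangle,\qquad \bar g(m):=\langle g\,|\,m\rangle. \tag{3}$$

The second law of Ref. [1] is $J\le R$. Its known saturating form [6, 7], rederived in Supplementary note 1, is

$$J\le\frac{R}{1+R/n}. \tag{4}$$

Let $J_k(R)$ be the supremum of $J$ over all $n$ and all loops with $k$ memory variables and transfer entropy at most $R$. Since $n$ is free, (4) gives only $J_k(R)\le R$.

**One memory variable.** A linear scalar memory moves the set point along a straight line, so it has $J<1$. A nonlinear one can serve many activities, but the gain is only logarithmic.

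**Theorem 1.** *As $R\to\infty$, $J_1(R)=(\frac12+o(1))\ln R$. Moreover, there is a universal constant $C$ such that, for all sufficiently large $R$,*

$$J_1(R)\le\tfrac12\ln R+C(\ln R)^{2/3}. \tag{5}$$

The leading term is attained by a winner-take-all rule. The memory records which activity is currently largest, and raises the set point of that activity alone.

**Two memory variables.** A second variable removes the restriction completely.

**Theorem 2.** *For every $k\ge2$ and every $R>0$, $J_k(R)=R$.*

In our construction the memory circulates in a plane. Its angle is a clock, and its radius records weak measurements of many activities. By (4), the supremum is approached only as $n\to\infty$.

**Stored information.** The constant in Theorem 1 reflects a limit that holds for any number of memory variables. It involves the equal-time mutual information $I(a:\bar a)\le I(a:m)$.

**Theorem 3.** *Let $0<R,I<\infty$ and $\rho:=\min\{R/n,\ e^{I/n}-1\}$. Every loop with $n$ activities, transfer entropy at most $R$, and $I(a:\bar a)\le I$ satisfies*

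$$J\le\frac{n\rho}{1+\rho}\left[1-\frac{\rho}{e^{2I/n}-1}\right]. \tag{6}$$

*For every $n$, $R$ and $I$, a linear loop with $k=n$ attains equality.*

Inequality (4) is the limit $I\to\infty$. At finite $I$, transfer entropy beyond $n(e^{I/n}-1)$ brings no benefit. In particular, if the set point takes at most $N$ values, then

$$J\le n\tanh\frac{\ln N}{2n}\le\frac12\ln N. \tag{7}$$

For example, a single activity with five set points has $\langle(a-\bar a)^2\rangle\ge\tau^aT^a/3$, however fast it is measured.

**Comparison with Shannon's theory.** The second law corresponds to the converse part of a coding theorem. Theorem 2 supplies the direct part, and Theorem 1 shows that the direct part fails for a scalar memory. Shannon already noted a topological obstruction to encoding many continuous coordinates in fewer [10]. Theorem 1 gives the thermodynamic price of a related obstruction: a memory on a line must pass through every intermediate record to reach a new one.

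## Discussion

Theorem 1 has a simple interpretation. With transfer entropy $R$, a scalar memory can reach about $R$ distinguishable positions in one relaxation time. By (7), these are worth a robustness of about $\frac12\ln R$. A clock allows a record to be written, held and erased at different phases, without revisiting other records.

Our results are limits on possible designs. The linear chemotaxis model does not approach them, since its stationary moments [1] give $J<0$. We have not bounded the heat dissipated by the memory. Theorem 1 concerns the single-step transfer entropy and time-independent couplings. We make no corresponding claim for transfer entropy conditioned on the whole history of $m$, and the proof of Theorem 2 shows that periodic driving can defeat the logarithmic bound.

## Method

**Outline of the derivation.** We first use optimal transport to construct a test function that converts stored information into a bound on robustness (Supplementary note 2). Using stationarity through a test function in this way follows Ref. [9].

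A scalar memory may store arbitrarily much information over long times, so Theorem 3 alone does not imply Theorem 1. We show that it acquires only $\ln R+o(\ln R)$ in a suitably long time window, and then close this window into a cycle at negligible cost (note 3). Notes 4 and 5 contain the two constructions.

**Results used from the literature.** Besides standard stochastic calculus, we use the following facts. We write $D$ for relative entropy and $\|X\|^2=\langle|X|^2\rangle$.

(i) *Stationary densities* [13]. Suppose a probability measure solves the stationary Fokker–Planck equation for $\Delta+b\cdot\nabla$, with $\|b\|<\infty$. Then it has a density $p$ with $\|\nabla\ln p\|<\infty$ and $\langle(b-\nabla\ln p)\cdot\nabla\ln p\rangle=0$. If $b$ is locally bounded, $p$ is continuous and positive.

(ii) *Caffarelli's contraction theorem* [14, 15]. Let $\gamma$ be the centered Gaussian density on $\mathbb R^n$ with covariance $\sigma\mathbb 1$. Let $f$ be a smooth positive density with finite second moment and $-\nabla^2\ln f\le\mathbb 1/\sigma$. The optimal transport map $Z$ from $f$ to $\gamma$ is the gradient of a convex function and is 1-Lipschitz. It is smooth [16], and $f=\gamma(Z)\det\nabla Z$. The theorem was applied to Gaussian convolutions in Ref. [17].

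(iii) *Scalar diffusions* [18]. For a continuous positive probability density $p$ on $\mathbb R$, the operator $\mathcal L=p^{-1}\partial(p\,\partial)$ generates a unique recurrent diffusion, reversible for $p$. Started at $x$, its law at an independent exponential time of rate $\lambda$ is $\lambda\phi_+(x\wedge y)\phi_-(x\vee y)p(y)dy$. Here $\phi_\pm$ are suitably normalized positive solutions of $\mathcal L\phi=\lambda\phi$, with $\phi_+$ increasing and $\phi_-$ decreasing.

(iv) *Gaussian correlation bound* (compare Ref. [19]). If $\zeta$ is centered Gaussian with covariance $\sigma\mathbb 1$, then $|\langle\zeta\cdot X\rangle|\le\sqrt{2\sigma I(\zeta:X)}\,\|X\|$. This holds because a law with mean $y$ has relative entropy at least $|y|^2/2\sigma$ from the law of $\zeta$.

## Supplementary information

We choose units with $\tau^a=T^a=T^m=1$, and write $c=\bar a(m)$, $u=a-c$ and $\xi^a dt=\sqrt2\,dW$. The stationary process is defined for all real times, and $\mathcal F_t$ is its past. The letter $C$ denotes universal constants that may change from line to line. They never depend on $n$.

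### Supplementary note 1 | Basic identities

For smooth $\psi(a)$ with bounded Hessian, stationarity gives

$$\langle u\cdot\nabla\psi\rangle=\langle\Delta\psi\rangle. \tag{S1}$$

Write $a=z+w$, where $z$ and $w$ are the stationary solutions of

$$dz=-z\,dt+\sqrt2\,dW,\qquad \dot w=c-w.$$

The vector $z$ is standard Gaussian. We have

$$J=\langle a\cdot c\rangle-\|c\|^2=\langle z\cdot c\rangle-\|c-w\|^2. \tag{S2}$$

The first form follows from (S1) with $\psi=|a|^2/2$. For the second, expand $u=z-(c-w)$ and use $0=\frac d{dt}\langle z\cdot w\rangle=\langle z\cdot c\rangle-2\langle z\cdot w\rangle$.

Let $(s_a,s_m)=\nabla\ln p(a,m)$ and $\bar s=\langle s_m|m\rangle=\nabla\ln p(m)$. Integration by parts gives $\langle u\cdot s_a\rangle=-n$. Apply (i) to the joint law and to the marginal of $m$, whose drift is $\bar g$. Subtracting the two identities yields

$$\|s_a\|^2-n=\langle(g-\bar g)\cdot(s_m-\bar s)\rangle-\|s_m-\bar s\|^2\le R. \tag{S3}$$

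This is the known bound on information flow [3, 4]. The Cauchy–Schwarz inequality now gives $n^2\le(n-J)(n+R)$, which is (4).

### Supplementary note 2 | The value of stored information

**Lemma 1.** *Let $\pi$ be a law on $\mathbb R^n$ with finite second moment, and let $\sigma>0$ and $0<\eta\le1$. There is a smooth $\psi$ whose Hessian has eigenvalues $\eta/(e^{\ell_i(a)}+\eta)$, with $\ell_i(a)\ge0$, such that $x=\nabla\psi$ satisfies*

$$D(\mu\|\pi)\ge\sum_i\ell_i(a)+\frac1{2\sigma}\left[\frac{|x(a)|^2}{\eta^2}-\int|a-c-x(a)|^2\mu(dc)\right] \tag{S4}$$

*for every $a$ and every law $\mu$ with finite second moment.*

*Proof.* Let $f=\pi*\gamma$. The matrix $\nabla^2\ln f+\mathbb 1/\sigma$ is a covariance matrix divided by $\sigma^2$, so (ii) applies. Write the eigenvalues of $\nabla Z$ as $e^{-\ell_i}$, with $\ell_i\ge0$.

The map $y\mapsto y+\eta Z(y)$ is the gradient of a strongly convex function. Its inverse $y(a)$ is therefore a smooth gradient field. So is $x(a):=a-y(a)=\eta Z(y(a))$, whose derivative has the stated eigenvalues.

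Since $\gamma(y-c)\pi(dc)/f(y)$ is a probability measure,

$$D(\mu\|\pi)\ge\int\ln\frac{\gamma(y-c)}{f(y)}\,\mu(dc).$$

Substituting $y=a-x$ and $f=\gamma(Z)\det\nabla Z$ proves (S4). ∎

For $\eta=1$ we have $n-2\Delta\psi=\sum_i\tanh(\ell_i/2)\le\frac12\sum_i\ell_i$. With $\sigma=1/4$ and $\hat c=\int c\,d\mu$, (S4) therefore gives

$$n-\int|a-c|^2d\mu\le\tfrac12D(\mu\|\pi)+2[\Delta\psi+(\hat c-a)\cdot\nabla\psi]. \tag{S5}$$

*Proof of Theorem 3.* Put

$$\iota=\frac In,\qquad \beta=\frac{\rho}{e^{2\iota}-1},\qquad \eta=\frac{e^\iota\beta}{1-\beta}.$$

Then $0<\eta\le1$, and $\eta=1$ whenever $\rho<R/n$.

In Lemma 1, take $\pi$ to be the law of $c$ and $\mu$ its law given $a$. We choose $\sigma$ below. Define

$$\bar\ell=\tfrac1n\Big\langle\sum_i\ell_i\Big\rangle,\qquad b=\tfrac1n\langle\Delta\psi\rangle,\qquad d=\tfrac1n\|u\|^2,\qquad Y=\tfrac1n\|u-x\|^2.$$

By (S1), $\|x\|^2/n=Y-d+2b$. Averaging (S4) shows that $\bar\ell$ is finite and that

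$$d\ge2b+(1-\eta^2)Y-2\sigma\eta^2(\iota-\bar\ell).$$

Integration by parts gives $\langle(u-x)\cdot s_a\rangle=-n(1-b)$. Hence $Y\ge(1-b)^2/(1+R/n)$ by (S3). Since either $\rho=R/n$ or $\eta=1$, we obtain

$$d\ge H(b)-2\sigma\eta^2(\iota-\bar\ell),\qquad H(b):=2b+\frac{(1-\eta^2)(1-b)^2}{1+\rho}.$$

The function $H$ is increasing and convex on $[0,1]$. The function $B(\ell)=\eta/(e^\ell+\eta)$ is decreasing and convex for $\ell\ge0$. Thus $b\ge B(\bar\ell)$, and $\Phi=H\circ B$ is convex with $\Phi'<0$. Choose $2\sigma\eta^2=-\Phi'(\iota)$. Since $B(\iota)=\beta$,

$$d\ge\Phi(\bar\ell)-\Phi'(\iota)(\bar\ell-\iota)\ge\Phi(\iota)=\frac{1+\rho\beta}{1+\rho}.$$

This is (6).

For equality, take $n$ independent copies of the Kalman–Bucy loop

$$c=(1-\beta)m,\qquad g=-\beta m+2\rho(a-m),\qquad T^m=\frac{\rho}{1+\rho}.$$

A rescaling of $m$ restores $T^m=1$. The stationary covariance equations show that $a-m$ and $m$ are independent, with variances $1/(1+\rho)$ and $\rho/[\beta(1+\rho)]$. Each copy therefore has transfer entropy $\rho$, mutual information $\frac12\ln(1+\rho/\beta)=\iota$, and $\langle u^2\rangle=(1+\rho\beta)/(1+\rho)$. ∎

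We also need a version for a finite time window, in which the set point may be randomized.

**Lemma 2.** *Let $W$ be a Brownian motion for some filtration. Let $\mu_t$, $0\le t\le\Theta$, be progressively measurable random laws on $\mathbb R^n$ with means $\hat c_t$ and integrable second moments. Let $dz^0=-z^0dt+\sqrt2\,dW$ and $\dot w^0=\hat c-w^0$, both started at zero. For every law $\pi$,*

$$\int_0^\Theta\Big\langle z^0_t\cdot\hat c_t-\int|c-w^0_t|^2d\mu_t\Big\rangle dt\le\frac12\int_0^\Theta\big\langle D(\mu_t\|\pi)+\ln2\big\rangle dt+\frac12\|w^0_\Theta\|^2. \tag{S6}$$

*Proof.* Replace $\pi$ by the average of $\mu_t$ over time and realizations. This does not increase the right side, and the new $\pi$ has a finite second moment. Then symmetrize $\pi$ under $c\mapsto-c$, which adds at most $\ln2$ to the relative entropy.

Concatenate independent copies of the window. Multiply the noise and the set points of each copy by a common independent fair sign. Let $z$ and $w$ respond to the concatenated inputs, with $w_0=0$ and $z_0$ an independent standard Gaussian. Put $a=z+w$. Inequality (S5), Itô's formula and the computation of (S2) give

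$$\Big\langle z\cdot\hat c-\int|c-w|^2d\mu_t\Big\rangle\le\tfrac12\langle D(\mu_t\|\pi)\rangle+\frac d{dt}\langle2\psi(a)-z\cdot w\rangle.$$

Second moments remain bounded, so the last term has zero long-time average.

At the start of a window, $z$ and $w$ are centered and independent of that window. Their initial values thus add nothing to $\langle z\cdot\hat c\rangle$, and add $e^{-2t}\|w_{\rm start}\|^2$ to the quadratic term. Since $\|w_{\rm start}\|^2\le\|w^0_\Theta\|^2/(1-e^{-2\Theta})$, this addition integrates to at most $\frac12\|w^0_\Theta\|^2$. ∎

### Supplementary note 3 | Upper bound for one memory variable

Consider a loop with $k=1$ and transfer entropy at most $R$, where $R$ is large. Put $L=\ln R$. Let $S$ be an independent exponential time of rate $R$, and let $P_t$ be the law of $m_{t+S}$ given $\mathcal F_t$.

By (i), the marginal density $p$ of $m$ is continuous and positive. Its stationary current is constant and integrable, hence zero, so $p'=\bar gp$. The diffusion in (iii) therefore has drift $\bar g$.

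Let $\mathbb P_t$ be the law of $(W-W_0,m)$ on $[0,t]$ given $\mathcal F_0$. Let $\mathbb Q_t$ be the corresponding law when $m$ instead follows this diffusion from $m_0$, independently of $W$. Girsanov's theorem, with the usual localization, and (3) give

$$\langle D(\mathbb P_t\|\mathbb Q_t)\rangle\le Rt. \tag{S7}$$

The next lemma is the only place where the scalar nature of the memory is essential.

**Lemma 3.** *For each $\Theta>0$ there is a probability kernel $\pi_\Theta(\cdot|m_0)$ such that*

$$\big\langle D\big(P_t\,\|\,\pi_\Theta(\cdot|m_0)\big)\big\rangle\le\ln(1+R\Theta)+C\qquad(0\le t\le\Theta). \tag{S8}$$

*Proof.* Use (iii) with $\lambda=R$, and set

$$\theta=\ln(\phi_+/\phi_-),\qquad \alpha=\tfrac12\ln(\phi_+\phi_-),\qquad \nu(dy)=Re^{2\alpha(y)}p(y)dy.$$

The kernel in (iii) becomes

$$\mathcal K(x,dy)=e^{\alpha(x)-\alpha(y)-|\theta(y)-\theta(x)|/2}\,\nu(dy).$$

It is a contraction on $L^2(p)$. Let $E$ be a bounded interval on which the increasing function $\theta$ varies by at most 1. Testing the contraction on $e^\alpha1_E$ gives $e^{-1/2}\nu(E)^2\le\nu(E)$. Hence $\nu(E)\le\sqrt e$, and

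$$\int e^{-\epsilon|\theta(y)-\theta(x)|}\nu(dy)\le C/\epsilon\qquad(0<\epsilon\le1). \tag{S9}$$

Put $X=\ln[dP_0/d\mathcal K(m_0,\cdot)](m_S)$. By (S7) and convexity of relative entropy, $X$ is integrable and $\langle X\rangle\le R\langle S\rangle=1$. With $\delta=|\theta(m_S)-\theta(m_0)|$, we have

$$\Big[\ln\frac{dP_0}{d\nu}(m_S)+\frac\delta4\Big]+\frac\delta4=X+\alpha(m_0)-\alpha(m_S).$$

By (S9), the exponential of minus the bracket has mean at most $C$. The bracket thus has an integrable negative part and mean at least $-C$.

It follows that $\alpha(m_0)-\alpha(m_S)$ has an integrable negative part. Its two terms have the same law, so truncating $\alpha$ and using monotone convergence shows that it is integrable with mean zero. Therefore

$$\langle\delta\rangle\le C,\qquad \Big\langle\ln\frac{dP_0}{d\nu}(m_S)\Big\rangle\le1. \tag{S10}$$

Let $f(t)=\langle|\theta(m_t)-\theta(m_0)|\rangle$. For $t\le1/R$, averaging $f(t)\le f(s)+f(s+t)$ over $s\in[0,1/R]$ gives $f(t)\le C\langle\delta\rangle\le C$. By subadditivity, $f(t)\le C(1+Rt)$ for all $t\ge0$.

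Finally, take $\pi_\Theta(dy|x)\propto e^{-\epsilon|\theta(y)-\theta(x)|}\nu(dy)$ with $\epsilon=1/(1+R\Theta)$. By (S9) and (S10), the left side of (S8) is at most $1+\ln(C/\epsilon)+\epsilon\langle f(t+S)\rangle$. The last term is at most $C$. ∎

We now prove (5), assuming without loss of generality that $J\ge0$.

**Step 1: a rough bound.** Put $A=\|c-w\|=\|\dot w\|$. Then

$$\|w_t-w_0\|\le tA,\qquad \|c_t-c_0\|\le(2+t)A.$$

For $t\ge0$ define $\Gamma(t)=\langle z_0\cdot c_{t+S}\rangle$. Since $z_0=\sqrt2\int_0^\infty e^{-s}(W_0-W_{-s})ds$,

$$\Gamma(t)=\sqrt2\int_0^\infty e^{-s}\big\langle(W_0-W_{-s})\cdot(c_{t+S}-c_{-s})\big\rangle ds.$$

The increment $W_0-W_{-s}$ is independent of $m_{-s}$ and is $\mathcal F_t$-measurable. By Lemma 3, its mutual information with $(m_{-s},m_{t+S})$ is at most $\ln[1+R(t+s)]+C$. Thus (iv) gives

$$|\Gamma(t)|\le C(1+t)^2A\sqrt L. \tag{S11}$$

Next, $\zeta_s=e^sz_s-z_0$ is independent of $\mathcal F_0$ and has covariance $(e^{2s}-1)\mathbb 1$. By (S7), its mutual information with $(m_0,m_s)$ is at most $Rs$. Apply (iv) to the last term of

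$$e^s\langle z\cdot c\rangle=\langle z_0\cdot c_s\rangle+\langle\zeta_s\cdot(c_s-c_0)\rangle,$$

and average over $s=S$. Since $\langle z\cdot c\rangle=J+A^2\ge0$, we find

$$J+A^2\le\Gamma(0)+CA/\sqrt R. \tag{S12}$$

Together with (S11), this gives $A^2\le CL$. It remains to show that $\Gamma(0)-A^2\le\frac12L+CL^{2/3}$.

**Step 2: a window with predictable displacement.** Let $K=\lceil L^{2/3}\rceil$ and $F(t)=\|w_t-w_0\|^2/t^2\in[0,A^2]$. The parallelogram identity gives

$$\|w_t-2w_0+w_{-t}\|^2=4t^2[F(t)-F(2t)].$$

By telescoping, some $\Theta\in\{K,2K,\dots,2^{K-1}K\}$ has $F(\Theta)-F(2\Theta)\le A^2/K$. Set

$$V=(w_0-w_{-\Theta})/\Theta,\qquad \Theta'=\Theta/\sqrt K.$$

Then $V$ is $\mathcal F_0$-measurable, $\|V\|\le A$, $\Theta'\ge1$, and

$$\|w_\Theta-w_0-\Theta V\|\le2A\Theta'. \tag{S13}$$

We subtract the predicted motion and then return to the origin in time $\Theta'$. Let $\xi$ be independent and uniform on $[-1/L,1/L]$, and put $b=c_{\Theta+S}-w_0-(\Theta+1)V$. Define

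$$\tilde c_t=\begin{cases}c_{t+S}-w_0-(t+\xi+1)V,&0\le t\le\Theta,\\ [1-(t+\xi-\Theta)/\Theta']\,b,&\Theta<t\le\Theta+\Theta'.\end{cases}$$

Let $\mu_t$ be the law of $\tilde c_t$ given $\mathcal F_{t\wedge\Theta}$. We apply Lemma 2 on $[0,\Theta+\Theta']$ conditionally on $\mathcal F_0$, and then average.

Given $\mathcal F_0$, in each of the two phases $\tilde c_t$ is a fixed function of $(t+\xi,\ m_{(t\wedge\Theta)+S})$. Take the product of the uniform law on $[-1,2\Theta+1]$ and $\pi_\Theta(\cdot|m_0)$. Let $\pi$ be the equal mixture of its images under these two functions. Data processing and Lemma 3 give

$$\langle D(\mu_t\|\pi)\rangle\le\ln(1+R\Theta)+\ln(\Theta L)+C\le L+CK. \tag{S14}$$

**Step 3: the first phase.** For $t\le\Theta$, the vector $z^0_t=z_t-e^{-t}z_0$ is centered and independent of $\mathcal F_0$. Hence $\langle z^0_t\cdot\hat c_t\rangle=\Gamma(0)-e^{-t}\Gamma(t)$. By (S11),

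$$\int_0^\Theta\langle z^0_t\cdot\hat c_t\rangle dt\ge\Theta\Gamma(0)-CL. \tag{S15}$$

The response is $w^0_t=w_t-w_0-tV+\mathcal E_t$, where

$$\mathcal E_t=\int_0^te^{-(t-r)}\big[\langle c_{r+S}|\mathcal F_r\rangle-c_r\big]dr.$$

To estimate it, put $c^*_r=\int_0^\infty Re^{-Rs}c_{r+s}ds$ and $\delta_r=c^*_r-\langle c^*_r|\mathcal F_r\rangle$. The bracket equals $(c^*_r-c_r)-\delta_r$.

The contribution of $c^*_r-c_r$ is the exponential average over $s$ of $(w_{t+s}-w_t)-e^{-t}(w_s-w_0)$. Its norm is at most $2A/R$.

For $r'>r$, the difference $\delta_r-e^{-R(r'-r)}\delta_{r'}$ is $\mathcal F_{r'}$-measurable. Thus $\langle\delta_r\cdot\delta_{r'}\rangle=e^{-R(r'-r)}\|\delta_0\|^2$, where $\|\delta_0\|\le\|c^*_0-c_0\|\le3A$. Altogether, $\|\mathcal E_t\|\le CA/\sqrt R$.

Consequently $\tilde c_t-w^0_t$ differs from $\dot w_{t+S}-V$ by at most $CA/L$ in norm. Expanding the square gives

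$$\int_0^\Theta\|\dot w_{t+S}-V\|^2dt\le\Theta A^2+\frac{\|w_{\Theta+S}-w_S-\Theta V\|^2}{\Theta}.$$

With (S13), we conclude that

$$\int_0^\Theta\|\tilde c_t-w^0_t\|^2dt\le\Theta A^2(1+C/K). \tag{S16}$$

**Step 4: the return phase.** Step 3 and (S13) give $\|b-w^0_\Theta\|\le CA$ and $\|b\|\le CA\Theta'$. Put $\hat b=\langle b|\mathcal F_\Theta\rangle$. Then $\|b-\hat b\|\le CA$, so the variance of $\mu_t$ has mean at most $CA^2$ throughout this phase.

The lag $y=\hat c-w^0$ starts with norm at most $CA$ and obeys $\dot y=-y-\hat b/\Theta'$. Its norm therefore stays below $CA$. The quadratic cost of this phase is thus at most $CL\Theta'$. At the end $\hat c=0$, so $\|w^0_{\Theta+\Theta'}\|^2\le CL$. Finally,

$$|\langle z^0_t\cdot\hat c_t\rangle|\le e^{-(t-\Theta)}|\Gamma(0)-e^{-\Theta}\Gamma(\Theta)|\le CLe^{-(t-\Theta)}.$$

Insert these estimates and (S14)–(S16) into (S6):

$$\Theta[\Gamma(0)-A^2]\le\tfrac12(\Theta+\Theta')(L+CK)+CL\Theta'.$$

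Dividing by $\Theta$ gives $\Gamma(0)-A^2\le\frac12L+C(K+L/\sqrt K)$. With (S12), this proves (5). ∎

### Supplementary note 4 | Lower bound for one memory variable

In this note, put

$$L=\ln n,\qquad h=L^{-4},\qquad \kappa^2=4nL/h,\qquad \ell=L/\kappa.$$

Let $Q(a)$ be the index of the largest coordinate of $a$. Let $j(m)$ be the integer in $\{1,\dots,n\}$ nearest to $m/\ell$, with ties broken by any fixed rule. With $\mathbf e_j$ the coordinate vectors, define

$$g=-\kappa\,\mathrm{sgn}[m-\ell Q(a)],\qquad c=\sqrt{L/2}\;\mathbf e_{j(m)}.$$

The Lyapunov function $|a|^2+\cosh(\kappa m/2)$ yields a stationary state with finite second moments. Its transfer entropy is at most $\kappa^2/4=nL^5$.

Since $0\le w_i\le\sqrt{L/2}$, standard estimates for Gaussian maxima give

$$\big\|\max_i|a_i|\big\|\le C\sqrt L,\qquad \langle\max_ia_i\rangle\ge(1-o(1))\sqrt{2L}. \tag{S17}$$

We show that $j(m)=Q(a)$ with probability $1-o(1)$.

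**The largest activity changes slowly.** Apply (S1) to $\psi=L^{-1}\ln\sum_ie^{La_i}$. Its gradient is a probability vector $q$, so $\langle\Delta\psi\rangle\le C\sqrt L$. Also $\Delta\psi=L(1-|q|^2)\ge0$. This exceeds $L/4$ when the two largest coordinates differ by at most $1/L$, so that event has probability $O(L^{-1/2})$.

The largest displacement of any coordinate during $[0,h]$ has mean $O(\sqrt{hL})=O(L^{-3/2})$. Hence $Q(a_t)$ is constant on $[0,h]$ with probability $1-o(1)$.

**The memory finds it.** On this event, $m_t-\ell Q(a_0)$ coincides with the solution of $\dot y=-\kappa\,\mathrm{sgn}\,y+\xi^m$ with the same initial value. For $f=\cosh(\kappa y/2)$, the generator of $y$ gives at most $\frac14\kappa^2(2-f)$. Therefore

$$\langle f(y_h)|\mathcal F_0\rangle\le e^{-nL}f(y_0)+2.$$

Outside $[\ell,n\ell]$, the relation $p'=\bar gp$ shows that the density of $m$ decays exponentially at rate $\kappa$. Thus $|y_0|\le2n\ell$, and hence $f(y_0)\le e^{nL}$, with probability $1-o(1)$. In that case Markov's inequality bounds the conditional probability of $|y_h|\ge\ell/2$ by $3/\cosh(L/4)$. The claim follows.

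By (S2), (S17) and the Cauchy–Schwarz inequality,

$$J=\sqrt{L/2}\,\langle a_{j(m)}\rangle-L/2\ge(\tfrac12-o(1))L.$$

Taking the largest $n$ with $n(\ln n)^5\le R$ completes the proof of Theorem 1. ∎

### Supplementary note 5 | Attaining the second law with two variables

By (4), only a construction is needed. It suffices to treat $k=2$, since further variables can be left uncoupled.

We first construct a scalar memory with an external clock. The cycle of weak measurement, trap displacement and slow return is that of a Brownian information machine [11]. We implement the measurement by Föllmer's entropy-minimizing drift [12].

**Writing many signs into one number.** Fix $n$, a small $\epsilon>0$ and a large $\Theta$. Divide $\mathbb R$ into $2^n$ intervals of equal mass under the centered Gaussian law of variance 2. Label them bijectively by $\omega(r)\in\{\pm1\}^n$. With $f(x)=\frac12\tanh(2\epsilon x)$ and $B$ a standard Brownian motion, put

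$$\Lambda(a,r)=\prod_i[1+\omega_i(r)f(a_i)],\qquad U_t(a,r)=2\partial_r\ln\big\langle\Lambda(a,r+\sqrt2B_{1-t})\big\rangle.$$

For frozen $a$, the process $dr=U_t\,dt+\sqrt2\,dB$ with $r_0=0$ has path density $\Lambda(a,r_1)$ relative to the driftless process. The signs $\omega_i(r_1)$ are therefore independent with means $f(a_i)$. By Girsanov's theorem,

$$\frac14\Big\langle\int_0^1U_t^2dt\Big\rangle=\langle\ln\Lambda\rangle=\sum_i\big[\tfrac12f(a_i)^2+O(f(a_i)^4)\big]. \tag{S18}$$

Now switch $U$ off for $t>1-\delta$. It becomes bounded and Lipschitz in $(a,r)$, and the cost (S18) does not increase. As $\delta\to0$, the path law converges to the original one in total variation. This convergence is uniform in $a$, because $\Lambda$ is a bounded combination of finitely many fixed indicator functions.

**The cycle.** Put $r=m/\sqrt h$. Choose an interior point in each interval, and let $r^*(r)$ be the one in the interval containing $r$. Repeat the following stages, with $t$ measured from the start of each.

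| Stage | Duration | Drift of $m$ | Set point $c$ |
|---|---|---|---|
| Write | $h$ | $h^{-1/2}U_{t/h}(a,r)-m$ | $0$ |
| Hold | $\Theta$ | $-h^{-2}[m-\sqrt h\,r^*(r)]$ | $\epsilon\,\omega(r)(1-t/\Theta)$ |
| Erase | $h$ | $-h^{-2}m$ | $0$ |

Consider any periodic state with finite second moments. Let $h\to0$ and then $\delta\to0$, and write $o(1)$ for errors that vanish in this limit.

Erasure leaves $r\to0$ in mean square, and $a$ changes by $o(1)$ during writing. Since $U$ is bounded and Lipschitz, the writing stage converges to the frozen process above.

During holding, the noise displaces $r$ by $O(\sqrt{h\ln(1/h)})$ in probability, while the drift moves it toward $r^*$. The limiting law after writing has a bounded density. Hence $\omega$ stays constant throughout this stage with probability $1-o(1)$.

We always have $|a_i-z_i|\le\epsilon$. At the start of holding it follows that

$$\langle a\cdot\omega\rangle=n[\epsilon+O(\epsilon^2)]+o(1).$$

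Only $U$ depends on $a$, and a conditional mean minimizes the mean square error. By (S18), the transfer entropy per cycle, given the clock, is therefore at most

$$n\epsilon^2[\tfrac12+O(\epsilon)]+o(1). \tag{S19}$$

To evaluate the robustness, freeze $\omega$ at the start of each holding stage. This changes $c$, and its response $a$, by $o(1)$ in mean square. Between jumps of $c$,

$$\tfrac12\tfrac d{dt}\|u\|^2=n-\|u\|^2-\langle u\cdot\dot c\rangle.$$

The jump at the start of holding lowers $\frac12\|u\|^2$ by $\epsilon\langle a\cdot\omega\rangle-n\epsilon^2/2$. During holding, $q=\langle\omega\cdot u\rangle$ obeys $\dot q=-q+n\epsilon/\Theta$, with $q(0)=O(n\epsilon^2)+o(1)$. Periodicity gives

$$\oint(n-\|u\|^2)dt=\epsilon\langle a\cdot\omega\rangle-\frac{n\epsilon^2}2-\frac\epsilon\Theta\int_0^\Theta q\,dt\ge n\epsilon^2\Big[\frac12-\frac1\Theta-O(\epsilon)\Big]-o(1). \tag{S20}$$

**Making the clock autonomous.** Fix all the parameters above. Let $P=\Theta+2h$ be the period, and let $G(t,a,x)$ be the drift in the table, with the scalar memory renamed $x$.

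For $m\in\mathbb R^2$, write the radius as $\varrho+x$ and the angle as $2\pi\phi/P$. Give $m$ radial drift $G(\phi,a,x)$ and tangential drift $2\pi|m|/P$, and read the set point from the table at $(\phi,x)$. This system has the form (1). Itô's formula gives

$$dx=(G+|m|^{-1})dt+\sqrt2\,dB,\qquad d\phi=dt+\frac{P}{\sqrt2\,\pi|m|}dB'.$$

The quantity $xG+x^2/2$ is bounded above, and $x/|m|\le1$. Hence a stationary state exists, with $\langle x^2\rangle$ bounded uniformly in $\varrho$.

As $\varrho\to\infty$, the processes $(a,x,\phi)$ are tight, and the terms containing $1/|m|$ vanish. The coefficients are discontinuous only at finitely many values of $\phi$ and $x$. A limit process spends zero time at these values, since $\phi$ moves at unit speed and $x$ has nondegenerate noise. Every limit is therefore a periodic state of the clocked system with uniform phase. The robustness and the mean square of the writing term converge, because $c$, $U$ and $a-z$ are bounded.

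Thus planar loops satisfy (S19) and (S20), divided by $P$, to any desired accuracy. Given $R$, take $\Theta$ large and $\epsilon$ small, and choose $n$ so that (S19) lies just below $\Theta R$. Then take $\delta$ small, $h$ small and $\varrho$ large, in that order. The transfer entropy is at most $R$, and by (S20) the robustness is as close to $R$ as we wish. This proves Theorem 2. ∎
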